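# How Weak Stochastic Interventions Define Direct Causation in Finite Models with Hidden Common Causes

Claude

*Autonomous unpublished manuscript*

### Abstract

Gebharter and Schurz (2014) characterized direct causation by means of stochastic interventions, assuming that there are no hidden common causes. We remove this assumption, at the price of further interventions. Consider any acyclic causal model with finite-valued variables, positive probabilities, and exogenous hidden common causes. For each observed variable $Y$, let $k_Y$ be its number of values and $r_Y$ the number of joint values of its hidden parents. Suppose that $r_Y$ stochastic interventions are available on each $Y$ and that interventions on different variables can be combined. For almost all choices of these interventions, however weak, the resulting distributions determine the whole causal graph, hidden common causes included, among the models of this kind that use no more hidden states. With $(k_Y-1)r_Y$ interventions they also determine the effects of all deterministic interventions. In the worst case the first number is optimal up to a factor of about two, and the second is exactly optimal.

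## 1 INTRODUCTION

Woodward (2003) explains direct causation by interventions that force variables to take chosen values. Many variables cannot be controlled in this way, and one can only shift their probabilities. Gebharter and Schurz (2014), complementing Zhang and Spirtes (2011), showed that Occam's razor yields an interventionist characterization of direct causation even then. Their result presupposes causal sufficiency: every common cause must be observed.

This presupposition has seemed hard to avoid. Eberhardt (2014) pointed out that, in the presence of hidden variables, stochastic interventions may fail to separate direct from indirect causes. Kocaoglu et al. (2019) and Jaber et al. (2020) characterized what can be learned from the independences and invariances that such interventions produce. Even under faithfulness, the answer is an equivalence class in which direct causation can remain open. Recent work that relaxes faithfulness (Mazaheri et al., 2026) considers hard interventions, which cut a variable off from its causes.

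In this paper we show that the distributions contain more information than these tests use. The *linear relations* among the probabilities obtained under different interventions can reveal the direct causes, the hidden common causes, and the results of deterministic interventions that were never performed. We need to know the target of each intervention, but not how it acts on the target. The unmanipulated model need not be faithful.

In sec. 2 we fix notation, and in sec. 3 we recall the earlier result. Our conditions on interventions are introduced in sec. 4. We characterize direct causation in sec. 5 (theorem 1) and recover Woodward's original definition in sec. 6 (theorem 2). In sec. 7 we find the hidden common causes and show that Occam's razor selects the true graph (theorems 3 and 4). In sec. 8 we show that almost all sufficiently large families of interventions satisfy our conditions, and that much smaller families do not suffice (theorems 5 and 6). Proofs are in the appendix.

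Note that rank conditions are an established tool for hidden variables. They underlie nonparametric instrumental variables (Newey and Powell, 2003), proxy methods (Miao et al., 2018), and the identification of mixtures and of Bayes nets with a given graph (Allman et al., 2009; Gordon et al., 2023). Here the graph is unknown, arrows among the observed variables are unrestricted apart from acyclicity, and there may be many hidden causes, each with as few as two effects.

## 2 NOTATION

A *causal model* consists of a directed acyclic graph over observed variables $\mathbf V$ and hidden variables $\mathbf H$, together with a *mechanism* $K_W$ for every variable $W$. A mechanism is a table of probabilities of $W$ given its parents. The joint distribution is the product of the mechanisms, so the causal Markov condition holds over $\mathbf V\cup\mathbf H$. Every variable $W$ has a finite set $val(W)$ of at least two values.

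The model is *positive* iff all entries of its mechanisms are positive. It satisfies the minimality condition (Min) iff its distribution does not factorize according to any proper subgraph.

For $Y\in\mathbf V$ we write $Par(Y)$ for the observed parents and $\mathbf H_Y$ for the hidden parents of $Y$. We put $k_Y=|val(Y)|$ and $r_Y=|val(\mathbf H_Y)|$, with $r_Y=1$ if $\mathbf H_Y$ is empty. A *state* $\mathbf v$ is a value of $\mathbf V$. Two states are *$X$-neighbors* iff they differ in the value of $X$ and nowhere else.

A model is in *standard form* iff its hidden variables are exogenous, each has at least two children, no two have the same set of children, and all their values have positive probability. Any model with exogenous hidden variables can be put in this form by summing out those with fewer than two children, merging those with the same children, and discarding impossible values and constant variables.

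The effect $P(\mathbf v_{\mathbf V\setminus\mathbf S}\mid do(\mathbf v_{\mathbf S}))$ of a deterministic intervention on $\mathbf S\subseteq\mathbf V$ is obtained by deleting the mechanisms of $\mathbf S$ from the product and summing over $\mathbf H$.

## 3 DIRECT CAUSATION AND CAUSAL SUFFICIENCY

In our notation, Woodward's definition reads as follows:

**Definition 1 (DC$_W$)** *$X$ is a direct cause of $Y$ w.r.t. $\mathbf V$ iff $P(y\mid do(x,\mathbf z))\neq P(y\mid do(x',\mathbf z))$ for some $x,x',y$ and some value $\mathbf z$ of $\mathbf V\setminus\{X,Y\}$.*

Gebharter and Schurz (2014, theorem 3) replace the deterministic interventions by two stochastic intervention variables $I_X$ and $I_Y$. Their condition (c.2) requires that $I_Y$ can change the probability of any value of $Y$ at any one instantiation of $Y$'s parents while leaving it unchanged at all others. For causally sufficient models with suitable minimal expansions, they prove that $X\to Y$ iff, in some such expansion, $Y$ depends on $I_X=on$ given $Par(Y)\setminus\{X\}$ and $I_Y=on$.

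This equivalence fails without causal sufficiency. Consider the graph

$$X\to Z\to Y,\qquad Z\leftarrow H\to Y, \tag{1}$$

with $H$ hidden. Conditioning on $Z$ activates the path $I_X\to X\to Z\leftarrow H\to Y$, so $X$ will typically look like a direct cause of $Y$. Indeed, adding $X\to Y$ to (1) changes no d-separation among the observed variables and their intervention variables.

The earlier criterion also mentions $Par(Y)$, which is what one wanted to define. Ours will mention only observable probabilities.

## 4 INTERVENTION EXPANSIONS WITH HIDDEN VARIABLES

**Definition 2 (expansion)** *An expansion of a causal model assigns to every $Y\in\mathbf V$ an intervention variable $I_Y$ with finitely many values, and to every value $j$ of $I_Y$ a mechanism $K_Y^j$ with the same parents as $K_Y$. One value is called off, and $K_Y^{\mathit{off}}=K_Y$. The others, if there are any, are called on-values. The data of the expansion are the probabilities*

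$$P(\mathbf v\mid\mathbf i)=\sum_{\mathbf h}\ \prod_{H\in\mathbf H}K_H\ \prod_{Y\in\mathbf V}K_Y^{i_Y} \tag{2}$$

*for all states $\mathbf v$ and all settings $\mathbf i$ of the intervention variables, where each factor is evaluated at $(\mathbf v,\mathbf h)$.*

Each intervention variable thus has one target, whereas Gebharter and Schurz allow $I_X$ to have several effects. Hidden variables are never targets. An expansion is positive iff all its mechanisms are.

Fix $Y$ and a state $\mathbf v$ in which $Y=y$ and $Par(Y)=\mathbf p$. Let $j$ range over the values of $I_Y$, $\mathbf u$ over the values of $\mathbf H_Y$, and $\mathbf i$ over the settings of the *other* intervention variables. We define three matrices:

- $T_Y(\mathbf v)$ has the entry $P(\mathbf v\mid j,\mathbf i)$ in position $(j,\mathbf i)$.
- $A_Y(\mathbf v)$ has the entry $K_Y^j(y\mid\mathbf p,\mathbf u)$ in position $(j,\mathbf u)$.
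- $R_Y(\mathbf v)$ has in position $(\mathbf u,\mathbf i)$ the sum (2), with $Y$'s factor deleted and with $\mathbf h$ restricted to agree with $\mathbf u$.

Only the first matrix is observable. By (2),

$$T_Y(\mathbf v)=A_Y(\mathbf v)\,R_Y(\mathbf v). \tag{3}$$

The *left kernel* of a matrix $A$ is the space of row vectors $w$ with $wA=0$.

**Definition 3 (exposed, complete, selective)**
*(a) $Y$ is exposed iff $R_Y(\mathbf v)$ has rank $r_Y$ for every $\mathbf v$.*
*(b) $I_Y$ is complete iff $A_Y(\mathbf v)$ has rank $r_Y$ for every $\mathbf v$.*
*(c) $I_Y$ is selective iff for every $X\in Par(Y)$ there are $X$-neighbors $\mathbf v,\mathbf v'$ such that $A_Y(\mathbf v)$ and $A_Y(\mathbf v')$ have different left kernels.*

Condition (a) says that interventions on the other variables reweight the values of $Y$'s hidden parents in sufficiently many ways. In a positive model it holds automatically if $Y$ has no hidden parents. Condition (b) says that the values of the hidden parents respond to $I_Y$ in linearly independent ways.

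Condition (c) says that each observed parent matters for how $I_Y$ acts. It follows from (c.2): if two values of $I_Y$ give $y$ different probabilities at $\mathbf p$ only, then the vector with entries $1$ and $-1$ at these values lies in the left kernel at the $X$-neighbors of $\mathbf v$, but not at $\mathbf v$.

## 5 STOCHASTIC INTERVENTIONS AND DIRECT CAUSATION

A *weighting* of $I_Y$ assigns a real number $w(j)$, possibly negative, to each value $j$ of $I_Y$. We say that $w$ *cancels at* $\mathbf v$ iff

$$\sum_j w(j)\,P(\mathbf v\mid j,\mathbf i)=0$$

for every setting $\mathbf i$ of the other intervention variables.

**Definition 4 (DC$_H$)** *$X$ is a direct cause of $Y$ iff some weighting of $I_Y$ cancels at one state but not at one of its $X$-neighbors.*

**Theorem 1** *Let $X,Y\in\mathbf V$ be distinct, let $Y$ be exposed, and let $I_Y$ be selective. Then the following are equivalent:*
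*(i) $X\to Y$ is in the graph.*
*(ii) $X$ is a direct cause of $Y$ according to (DC$_H$).*
*The implication from (ii) to (i) does not require selectivity.*

Theorem 1 allows any acyclic arrangement of hidden variables. In a positive and causally sufficient model it shows that $I_Y$ with (c.2) is already enough, so that neither $I_X$ nor knowledge of $Par(Y)$ is needed. That special case rests on the familiar fact that the likelihood ratio of an intervention depends only on its target and the target's parents (cf. Tian and Pearl, 2001; Varıcı et al., 2023). With hidden causes this fact fails, and cancellation takes its place.

Note that Min cannot replace selectivity. Let $X,Y,Z$ be binary, and let a fair hidden coin $H$ be a parent of $Y$ and $Z$. In one expansion, let the mechanisms of $Y$ and $Z$ be $B_j(y\mid h\oplus x)$ and $C_i(z\mid h)$, where $\oplus$ is addition modulo 2. In another, let them be $B_j(y\mid h)$ and $C_i(z\mid h\oplus x)$. Substituting $h\oplus x$ for $h$ shows that the data agree, whatever the tables $B_j$ and $C_i$ are. If the unmanipulated models are positive and $B_{\mathit{off}},C_{\mathit{off}}$ depend on their input, both models satisfy Min. Yet only the first contains $X\to Y$.

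## 6 VIRTUAL INTERVENTIONS AND WOODWARD'S DEFINITION

Weightings can also stand in for deterministic interventions.

**Definition 5 (virtual intervention)** *A virtual intervention on $X$ at $\mathbf v$ is a weighting of $I_X$ whose entries sum to $1$ and which cancels at every $X$-neighbor of $\mathbf v$.*

Virtual interventions are found by solving linear equations whose coefficients are the data. They resemble the bridge functions of Miao et al. (2018), but require no proxy variables and no knowledge of the graph.

**Theorem 2** *Let every $X\in\mathbf S\subseteq\mathbf V$ be exposed, and let $\mathbf v$ be a state.*

*(a) A virtual intervention on $X\in\mathbf S$ at $\mathbf v$ exists iff, with $Par(X)$ fixed as in $\mathbf v$, the mechanism that forces $X$ to its value in $\mathbf v$ is an affine combination of the mechanisms $K_X^j$.*

*(b) If $w_X$ is any virtual intervention on $X$ at $\mathbf v$, for each $X\in\mathbf S$, then*

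$$P(\mathbf v_{\mathbf V\setminus\mathbf S}\mid do(\mathbf v_{\mathbf S}))=\sum_{\mathbf i_{\mathbf S}}\Big(\prod_{X\in\mathbf S}w_X(i_X)\Big)P(\mathbf v\mid\mathbf i_{\mathbf S},\mathit{off}), \tag{4}$$

*where all intervention variables outside $\mathbf S$ are off.*

For $\mathbf S=\mathbf V\setminus\{Y\}$, equation (4) gives the quantities compared in (DC$_W$). Under the conditions of the theorem, Woodward's own definition can therefore be decided from stochastic interventions alone. Neither Min nor selectivity is needed for this.

As an example, suppose that an intervention sets $X$ to $x$ with an unknown probability $\varepsilon>0$ and otherwise does nothing. Giving it the weight $1/\varepsilon$, and giving *off* the weight $1-1/\varepsilon$, produces a virtual intervention. By theorem 2 we need not know $\varepsilon$, or which on-value acts in this way. If $X$ is exposed, every solution of the linear equations gives the correct effect.

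## 7 OCCAM'S RAZOR AND HIDDEN COMMON CAUSES

Fix a state $\mathbf v$ and regard $T(\mathbf i)=P(\mathbf v\mid\mathbf i)$ as an array with one index for each intervention variable. Let $E_Y(T)$ be the vector space of all arrays obtained by applying a square matrix to the index $i_Y$ of $T$. These arrays result from replacing each value of $I_Y$ by a weighting. For $\mathbf S\subseteq\mathbf V$ with $|\mathbf S|\ge2$, put

$$d(\mathbf S)=\dim\bigcap_{Y\in\mathbf S}E_Y(T).$$

Thus $d(\mathbf S)>1$ means that some change of $T$ other than a rescaling can be produced through any one of the variables in $\mathbf S$.

For a model in standard form and a set $\mathbf C\subseteq\mathbf V$, let $r(\mathbf C)$ be the number of values of the hidden variable whose set of children is $\mathbf C$. Put $r(\mathbf C)=1$ if there is no such variable.

**Theorem 3** *If the model is in standard form and all intervention variables are complete, then, at every state,*

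$$d(\mathbf S)=\begin{cases}r(\mathbf S)^2\prod_{\mathbf C\supsetneq\mathbf S}r(\mathbf C)&\text{if }|\mathbf S|=2,\\[2pt] \prod_{\mathbf C\supseteq\mathbf S}r(\mathbf C)&\text{if }|\mathbf S|\ge3.\end{cases} \tag{5}$$

*Hence the variables in $\mathbf S$ share a hidden parent iff $d(\mathbf S)>1$, and the data determine the children and the number of values of every hidden variable.*

For instance, three observed variables might share one hidden cause with four values, or each pair might have its own binary hidden cause. All matrices $T_Y(\mathbf v)$ have rank four in both cases, but $d(\mathbf V)$ is $4$ in the first and $1$ in the second.

The intersection defining $d$ is a version of the centroid, or 111-algebra, of a tensor (cf. Jelisiejew et al., 2024). Completeness corresponds to injectivity of a tensor network, for which Molnár et al. (2018) prove uniqueness results when all bonds are pairwise. Kivva et al. (2021) recover hidden causes from counts of mixture components, in models without arrows between observed variables.

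So far our conditions were imposed on the true model. A rival explanation of the data need not satisfy them. The next theorem shows that a rival can escape our conclusions only by postulating more hidden states.

**Theorem 4** *Let $M$ be an expansion in which every observed variable is exposed and every intervention variable is complete and selective. Let $M'$ be any expansion with the same observed variables, intervention variables, targets, and data. Then $r'_Y\ge r_Y$ for all $Y\in\mathbf V$. If equality holds for all $Y$, then:*
*(a) Every arrow between observed variables in $M$ is also in $M'$.*
*(b) $M$ and $M'$ agree on every effect for which the virtual interventions in (4) exist.*
*(c) If both are in standard form, their hidden variables have the same sets of children and the same numbers of values.*

Theorem 4 suggests applying Occam's razor twice. Among the models in standard form that fit the data, first minimize the numbers $r_Y$, and then minimize the set of arrows. If $M$ is itself in standard form, every model that survives has the graph of $M$.

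## 8 HOW MANY INTERVENTIONS ARE NEEDED?

**Theorem 5** *Fix any positive causal model in which every hidden parent of an observed variable has at least two observed children. Let each $I_Y$ have at least $r_Y$ on-values. Then, for Lebesgue-almost all choices of the mechanisms belonging to the on-values:*
*(a) Every observed variable is exposed, and every intervention variable is complete and selective.*
*(b) If $I_X$ has at least $(k_X-1)r_X$ on-values, a virtual intervention on $X$ exists at every state.*

The hypothesis covers all positive models in standard form. Only the interventions are required to be generic, so the unmanipulated model may be unfaithful. Moreover, every neighborhood of the unmanipulated mechanisms has positive measure, so the interventions may be arbitrarily weak. The proof shows that $r_Y(r_Y+1)$ settings of the intervention variables already suffice to reveal $Par(Y)$.

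**Theorem 6** *Let $H$ be an exogenous hidden variable with $r$ values.*

*(a) Consider graph (1) with $X\to Y$ added and with $X,Y,Z$ binary. Suppose that $I_Y$ or $I_Z$ has fewer than $r/2$ values. Then there is a nonempty open set of positive expansions whose data are also produced without the arrow $X\to Y$, using a hidden variable with $r$ values.*

*(b) Consider a positive expansion of the graph $X\to Y$, $X\leftarrow H\to Y$, in which $K_Y(y\mid x_0,h)$ depends on $h$. Suppose that the mechanism forcing $X=x_0$ is not an affine combination of the $K_X^j$. Then another positive expansion has the same graph, the same $r$, and the same data, but a different value of $P(y\mid do(x_0))$. The supposition holds for almost all choices of interventions if $I_X$ has fewer than $(k_X-1)r$ on-values.*

By part (a), the number of interventions must in general grow linearly with the number of hidden states. This holds both for $Y$ and for the third variable $Z$, so interventions on $X$ and $Y$ alone cannot always suffice. By part (b), the bound in theorem 5(b) cannot be lowered, however many interventions on $Y$ are available.

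## 9 CONCLUSION

An account of direct causation by stochastic interventions does not require causal sufficiency. In positive finite acyclic models in standard form, almost every sufficiently large family of interventions gives a criterion for direct causation that refers only to observable probabilities. Such families also reveal the hidden common causes and the effects of deterministic interventions. The razor that supports these conclusions removes superfluous hidden states first and superfluous arrows second.

Our results concern exact probabilities. How many observations are needed when the interventions are weak is a question we have not addressed.

## Appendix

**Lemma 1** *If $Y$ is exposed, a weighting $w$ of $I_Y$ cancels at $\mathbf v$ iff $wA_Y(\mathbf v)=0$.*

**Proof** By (3), cancellation means that $wA_Y(\mathbf v)R_Y(\mathbf v)=0$. The $r_Y$ rows of $R_Y(\mathbf v)$ are linearly independent, so this holds iff $wA_Y(\mathbf v)=0$. □

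**Proof of theorem 1**

(i) ⇒ (ii): Selectivity gives $X$-neighbors at which the left kernels of $A_Y$ differ. Take a vector that lies in one kernel but not in the other. By lemma 1, it cancels at exactly one of the two states.

(ii) ⇒ (i): The matrix $A_Y(\mathbf v)$ depends only on the values of $Y$ and $Par(Y)$. If $X\notin Par(Y)$, it is therefore the same at any two $X$-neighbors. By lemma 1, the same weightings cancel at both. □

**Proof of theorem 2** Let $x$ and $\mathbf p$ be the values of $X$ and $Par(X)$ in $\mathbf v$. All $X$-neighbors of $\mathbf v$ have the same $\mathbf p$. By lemma 1, $w$ is a virtual intervention iff $\sum_jw(j)=1$ and

$$\sum_j w(j)K_X^j(x'\mid\mathbf p,\mathbf u)=0\quad\text{for all }x'\ne x\text{ and all }\mathbf u. \tag{6}$$

Each mechanism sums to $1$ over the values of $X$. These conditions therefore imply

$$\sum_j w(j)K_X^j(x\mid\mathbf p,\mathbf u)=1\quad\text{for all }\mathbf u. \tag{7}$$

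Equations (6) and (7) say that the affine combination with coefficients $w$ is the mechanism forcing $X=x$. This proves (a).

For (b), insert (2) into the right side of (4) and sum over $\mathbf i_{\mathbf S}$ first. For every $\mathbf h$, the factor of each $X\in\mathbf S$ becomes the left side of (7), which is $1$. What remains is the definition of the left side of (4). □

**Proof of theorem 3** Fix $\mathbf v$ and write $A_Y$ for $A_Y(\mathbf v)$. For a hidden variable $H$ with set of children $\mathbf C$, let

$$T_H=\sum_h K_H(h)\bigotimes_{Y\in\mathbf C}e_h,$$

where the $e_h$ are the unit vectors of $\mathbb R^{val(H)}$. Give $T_H$ a one-dimensional factor for each $Y\notin\mathbf C$. Let $T_0=\bigotimes_HT_H$, with the factors belonging to $Y$ grouped into $\mathbb R^{val(\mathbf H_Y)}$. Equation (2) says that

$$T=AT_0,\qquad\text{where } A=\bigotimes_YA_Y.$$

We first show that $T$ and $T_0$ have the same $d(\mathbf S)$. By completeness, each $A_Y$ has a left inverse $L_Y$. Put $L=\bigotimes_YL_Y$, and write $[B]_Y$ for the action of a matrix $B$ on the factor $Y$. Then

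$$A[B]_YT_0=[A_YBL_Y]_YT,\qquad L[B']_YT=[L_YB'A_Y]_YT_0. \tag{8}$$

By the first identity, the injective map $A$ sends $\bigcap_{Y\in\mathbf S}E_Y(T_0)$ into $\bigcap_{Y\in\mathbf S}E_Y(T)$.

Conversely, let $T'$ lie in the latter space. Every element of $E_Y(T)$ is fixed by $[A_ZL_Z]_Z$ for all $Z\ne Y$. Since $|\mathbf S|\ge2$, the array $T'$ is fixed by these maps for all $Z\in\mathbf V$. Hence $T'=ALT'$. By the second identity in (8), $LT'$ lies in $\bigcap_{Y\in\mathbf S}E_Y(T_0)$. So the two intersections are isomorphic.

Next we treat the hidden variables separately. Every linear map on a finite tensor product is a sum of tensor products of linear maps. Thus $E_Y(T_0)=\bigotimes_HE_Y(T_H)$. For subspaces we have $(U\otimes W)\cap(U'\otimes W')=(U\cap U')\otimes(W\cap W')$. It follows that

$$d(\mathbf S)=\prod_H\dim\bigcap_{Y\in\mathbf S}E_Y(T_H).$$

Finally, let $H$ have $r$ values and set of children $\mathbf C$. If $Y\notin\mathbf C$, then $E_Y(T_H)$ consists of the multiples of $T_H$. If $Y\in\mathbf C$, then, because every $K_H(h)$ is positive, $E_Y(T_H)$ consists of all arrays supported on the index tuples whose coordinates in $\mathbf C\setminus\{Y\}$ agree. There are three cases:

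- If $\mathbf S\not\subseteq\mathbf C$, the intersection consists of the multiples of $T_H$ and has dimension $1$.
- If $\mathbf S=\mathbf C$ and $|\mathbf C|=2$, the support is unrestricted and the dimension is $r^2$.
- If $\mathbf S\subseteq\mathbf C$ and $|\mathbf C|\ge3$, the conditions for any two members of $\mathbf S$ force all coordinates to agree. The dimension is $r$.

This proves (5). Starting with $\mathbf S=\mathbf V$ and proceeding to smaller sets, (5) determines every $r(\mathbf S)$. □

**Proof of theorem 4** In $M$, the matrix $A_Y(\mathbf v)$ has full column rank and $R_Y(\mathbf v)$ has full row rank. Hence $T_Y(\mathbf v)$ has rank $r_Y$. In $M'$, equation (3) factorizes the same matrix through a space of dimension $r'_Y$. So $r'_Y\ge r_Y$.

If equality holds, both factors in $M'$ must have rank $r'_Y$ at every state. Thus $Y$ is exposed and $I_Y$ is complete in $M'$ as well.

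Now let $X\to Y$ be in $M$. By theorem 1, the data satisfy (DC$_H$) for $X$ and $Y$. The implication from (ii) to (i), applied to $M'$, gives (a). Virtual interventions and the numbers $d(\mathbf S)$ depend only on the data. So (b) and (c) follow by applying theorems 2 and 3 to both expansions. □

**Proof of theorem 5** We use the fact that a nonzero polynomial vanishes only on a set of measure zero. There are finitely many variables and states, so it suffices to check each condition separately. Since every variable has at least two values, for a fixed $\mathbf v$ the entries in the on-rows of all matrices $A_Z(\mathbf v)$ are free parameters in $[0,1]$.

*Completeness.* The first $r_Y$ on-rows of $A_Y(\mathbf v)$ form a square matrix of free parameters. Its determinant is a nonzero polynomial.

*Exposure.* Assign each member of $\mathbf H_Y$ to one of its observed children other than $Y$. Let $\mathbf B_Z\subseteq\mathbf H_Z$ be the set assigned to $Z$. If $\mathbf B_Z$ is nonempty, label distinct on-values of $I_Z$ by the values of $\mathbf B_Z$. There are enough on-values because $|val(\mathbf B_Z)|\le r_Z$.

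For $\mathbf u\in val(\mathbf H_Y)$, let $\mathbf i(\mathbf u)$ be the setting in which each such $I_Z$ takes the value labeled $\mathbf u_{\mathbf B_Z}$ and the remaining intervention variables are off. The columns $\mathbf i(\mathbf u)$ form a square submatrix of $R_Y(\mathbf v)$.

Evaluate this submatrix at the following parameters: the on-value of $I_Z$ labeled $\mathbf b$ gives $Z$ its value in $\mathbf v$ with probability $1$ if $\mathbf B_Z=\mathbf b$, and with probability $0$ otherwise. The submatrix is then diagonal. Its diagonal entries are positive, since all other factors are mechanisms of the positive unmanipulated model. So its determinant is a nonzero polynomial.

*Selectivity.* Let $X\in Par(Y)$, and let $\mathbf v,\mathbf v'$ be $X$-neighbors. Let $b,b'$ be the off-rows of $A_Y(\mathbf v),A_Y(\mathbf v')$, and let $B,B'$ be the matrices formed by their first $r_Y$ on-rows. The entries of $B$ and $B'$ are distinct free parameters, and almost always $B$ is invertible.

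Let $w$ have the entry $-1$ at *off*, the entries $bB^{-1}$ at these on-values, and $0$ elsewhere. Then $wA_Y(\mathbf v)=0$, while

$$wA_Y(\mathbf v')=bB^{-1}B'-b'.$$

Positivity gives $bB^{-1}\ne0$. Hence the right side is nonzero for almost all $B'$. This proves (a). Note that exposure and selectivity were established using only $r_Y$ columns and $r_Y+1$ rows of the matrices $T_Y(\mathbf v)$, the same ones for every state.

*Virtual interventions.* With $Par(X)$ fixed, the mechanisms for $X$ have an affine hull of dimension $D=(k_X-1)r_X$. For almost all choices of $D$ on-mechanisms, their differences from $K_X$ are linearly independent. Every mechanism is then an affine combination of these and $K_X$. Theorem 2(a) gives (b). □

**Proof of theorem 6**

(a) Let $m_Y$ and $m_Z$ be the numbers of values of $I_Y$ and $I_Z$, and let $j$ and $i$ range over these values. In each of two cases we choose a positive expansion $M_0$ of graph (1). We regard it as a point in the parameter space of the graph with $X\to Y$ added. We then show that the data of every nearby point $M$ can be produced by graph (1).

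Suppose $2m_Z<r$. Choose $M_0$ so that, for each $z$, the $2m_Z$ vectors

$$a_{xiz}=\big(K_H(h)K_Z^i(z\mid x,h)\big)_h\in\mathbb R^r$$

are linearly independent. Almost all choices have this property, and it persists near $M_0$. Using the parameters of $M$, consider for each $z$ and $j$ the following equations in an unknown $b\in\mathbb R^r$:

$$\sum_ha_{xiz}(h)\,b(h)=\sum_ha_{xiz}(h)\,K_Y^j(1\mid x,z,h)\quad\text{for all }x,i.$$

Write them as $Fb=g$. At $M_0$ they have a solution $b_0\in(0,1)^r$. Since $F$ has full row rank,

$$b=b_0+F^{\top}(FF^{\top})^{-1}(g-Fb_0)$$

is a solution that depends continuously on $M$ and equals $b_0$ at $M_0$. For $M$ near $M_0$ it lies in $(0,1)^r$. Use $b(h)$ as the new probability of $Y=1$ given $z,h,j$, and keep the other mechanisms of $M$. The data are unchanged, and $Y$'s mechanisms no longer depend on $X$.

Now suppose $2m_Y<r$. Choose $M_0$ so that the all-ones vector and the $2m_Y$ vectors $b_{zj}=(K_Y^j(1\mid z,h))_h$ are linearly independent. Let $\pi$ be the distribution of $H$ in $M_0$. Define $\Phi:\mathbb R^r\to\mathbb R^{2m_Y+1}$ by the coordinates

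$$\sum_h\pi(h)\alpha(h),\qquad\sum_h\pi(h)\alpha(h)b_{1j}(h),\qquad\sum_h\pi(h)(1-\alpha(h))b_{0j}(h).$$

This affine map of $\alpha$ is surjective, so $O=\Phi((0,1)^r)$ is open. For each $x$ and $i$, form the vector with coordinates

$$P(Z{=}1\mid x,i),\qquad P(Z{=}1,Y{=}1\mid x,i,j),\qquad P(Z{=}0,Y{=}1\mid x,i,j).$$

These vectors lie in $O$ for $M_0$, and hence for all nearby $M$. For such an $M$, use a preimage in $(0,1)^r$ as the new $K_Z^i(1\mid x,\cdot)$. Take $\pi$ and $Y$'s mechanisms from $M_0$, and $X$'s mechanisms from $M$. The displayed probabilities and $X$'s mechanisms determine the data. So this expansion of graph (1) has the data of $M$.

(b) Let $\pi$ be the distribution of $H$. Put $a_i(x,h)=\pi(h)K_X^i(x\mid h)$. Let $a_*(x,h)$ be $\pi(h)$ if $x=x_0$ and $0$ otherwise. The entries of each of these arrays sum to $1$. Since $a_*$ is not an affine combination of the $a_i$, it is therefore not in their linear span. So there are vectors $c_x\in\mathbb R^r$ with

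$$\sum_xc_x^{\top}a_i(x,\cdot)=0\quad\text{for all }i,\qquad c_{x_0}^{\top}\pi\ne0.$$

The vector $b=K_Y(y\mid x_0,\cdot)$ is not constant. Choose $q\in\mathbb R^r$ with $q^{\top}\mathbf 1=0$ and $q^{\top}b\ne0$. For small $\varepsilon>0$, the matrices $G_x=\mathrm{Id}+\varepsilon qc_x^{\top}$ are invertible. Define

$$\tilde a_i(x,\cdot)=G_x\,a_i(x,\cdot),\qquad\tilde K_Y^j(y'\mid x,\cdot)=(G_x^{\top})^{-1}K_Y^j(y'\mid x,\cdot).$$

We have $\sum_x\tilde a_i(x,\cdot)=\pi$ and $G_x^{\top}\mathbf 1=\mathbf 1$. Hence, for small $\varepsilon$, the tables $\tilde K_X^i(x\mid h)=\tilde a_i(x,h)/\pi(h)$ and $\tilde K_Y^j$ are positive mechanisms. The data are the inner products of $a_i(x,\cdot)$ and $K_Y^j(y'\mid x,\cdot)$, and these are unchanged. But the new value of $P(y\mid do(x_0))$ is

$$(G_{x_0}^{-1}\pi)^{\top}b=\pi^{\top}b-\frac{\varepsilon\,(c_{x_0}^{\top}\pi)(q^{\top}b)}{1+\varepsilon\,c_{x_0}^{\top}q}\ne\pi^{\top}b.$$

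For the last claim, subtract the positive mechanism $K_X$ from the mechanism forcing $X=x_0$. The difference is a fixed nonzero vector in a space of dimension $(k_X-1)r$. For almost all choices of fewer than $(k_X-1)r$ on-mechanisms, it lies outside the span of their differences from $K_X$. □
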